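# On the existence of the minimum density power divergence estimator in high-dimensional logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density power divergence (DPD) loss is a common robust substitute for the logistic likelihood, and its tuning parameter $\alpha$ is usually said to trade efficiency for robustness. We show that in high dimensions it also costs existence. For $n$ observations of $k$ Gaussian covariates, the maximum likelihood estimator exists until $k/n$ reaches the Candès–Sur threshold $\kappa_*$. We prove that, for every $\alpha\in(0,1]$, the minimum DPD estimator ceases to exist strictly earlier, while the two classes still overlap. The failure is abrupt: for every labelling of the design, the estimator either has bounded norm or does not exist. We also locate the boundary as $\alpha\downarrow0$. Its distance from $\kappa_*$ is asymptotic to an explicit constant times $\alpha\sqrt{\log(1/\alpha)}\,\log\log(1/\alpha)$. Between the two boundaries, adaptively weighted DPD-LASSO paths diverge as the penalty is removed, whereas their likelihood counterparts converge.

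## 1 Introduction

The logistic regression model relates independent responses $Y_1,\dots,Y_n\in\{0,1\}$ to covariate vectors $x_i=(1,x_{i1},\dots,x_{ik})^T$ through
$$\Pr(Y_i=1\mid x_i)=\pi(x_i^T\beta),\qquad \pi(u)=\frac{e^u}{1+e^u}.\tag{1}$$
The maximum likelihood estimator (MLE) of $\beta$ exists exactly when no hyperplane separates the two classes (Albert and Anderson, 1984). For Gaussian covariates with $k/n\to\kappa$, Candès and Sur (2020) computed the value $\kappa_*$ at which separation sets in. Chardon et al. (2024) gave finite-sample guarantees for the MLE, and Koriyama and Bellec (2025) extended the phase transition to convex losses in single index models.

Since the MLE is sensitive to outliers, the log-likelihood is often replaced by a bounded loss (Bianco and Yohai, 1996). A popular choice comes from the DPD of Basu et al. (1998); see Ghosh and Basu (2016). It reduces to the likelihood at $\alpha=0$ and to the squared error criterion of Chi and Scott (2014) at $\alpha=1$. Basu, Ghosh, Jaenada and Pardo (2021) brought it to high-dimensional logistic regression. They define the minimum DPD estimator (MDPDE) as the minimizer of this loss, and add a weighted $\ell_1$ penalty to obtain the adaptively weighted DPD-LASSO (AW-DPD-LASSO).

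In this paper we ask how many covariates the MDPDE can accommodate before it ceases to exist, and how this number depends on $\alpha$.

The closest earlier work on bounded losses is that of Croux and Haesbroeck (2003). They noted that a Bianco–Yohai estimator may fail to exist on a given overlapping sample. They also gave a tail condition under which overlap suffices, which the DPD loss does not satisfy. Their results do not say whether failure is exceptional or typical. Landscape results for non-convex losses, such as Mei et al. (2018) and Montanari and Saeed (2026), establish well-behaved minima when $n/k$ is large enough. To our knowledge, no existence boundary has been obtained for a bounded loss in logistic regression.

We first express existence through the overlap of the sample (Section 2). We then prove a dichotomy that holds for arbitrary responses (Section 3). Finally, we show that the boundary lies strictly below $\kappa_*$ and determine its exact first-order behaviour in $\alpha$ (Section 4). The proofs are given in the Supplementary material.

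## 2 The DPD loss and the overlap of the sample

Put $z_i=(2y_i-1)x_i$ and call $m_i=z_i^T\beta$ the $i$-th margin. Throughout, $0<\alpha\le1$. The divergence used by Basu et al. (2021) equals $(1+\alpha)n^{-\alpha}L_\alpha(\beta)$, where
$$L_\alpha(\beta)=\frac1n\sum_{i=1}^n\ell(m_i),\qquad 
\ell(m)=\frac{1-p^\alpha}{\alpha}-\frac{1-p^{1+\alpha}-(1-p)^{1+\alpha}}{1+\alpha},\quad p=\pi(m).$$
Its score is
$$\psi(m)=-\ell'(m)=p^\alpha(1-p)^2+p(1-p)^{1+\alpha}.$$
The limit $\alpha\downarrow0$ gives $\ell_0=-\log\pi$ and the average negative log-likelihood $L_0$.

An MDPDE is a global minimizer of $L_\alpha$ over $\mathbb R^{k+1}$. After rescaling $\lambda$, an AW-DPD-LASSO estimator $\widehat\beta_{\lambda,\alpha}$ is a global minimizer of
$$L_\alpha(\beta)+\lambda\sum_{j=1}^kw_j|\beta_j|,\qquad w_j\ge0 .$$

Following Christmann and Rousseeuw (2001), we measure overlap by the smallest proportion of misclassified observations,
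$$e_n=\min_{\beta\ne0}\ \frac1n\#\{i:z_i^T\beta<0\}.$$
The MLE exists if and only if $e_n>0$. The DPD loss, however, charges at most $1/\alpha$ per observation. For covariates in general position,
$$\liminf_{\|\beta\|\to\infty}L_\alpha(\beta)=e_n/\alpha.\tag{2}$$
Hence an MDPDE exists if $L_\alpha(\beta)<e_n/\alpha$ for some $\beta$, and every MDPDE has loss at most $e_n/\alpha$.

Identity (2) does not by itself exclude existence when $e_n$ is small, because the loss could approach its limit from below. The next section rules this out in high dimensions.

## 3 Robustness and existence: a dichotomy

We begin with an assumption on the design alone.

**(A1)** The vectors $(x_{i1},\dots,x_{ik})$ are independent $N(0,\Sigma)$ with $\Sigma$ non-singular, and $k/n\to\kappa\in(0,1)$.

We write $\|\beta\|_\Sigma^2=E(x_1^T\beta)^2$. We use "whp" for "with probability tending to one as $n\to\infty$", with $\alpha$ and $\kappa$ fixed.

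**Theorem 1.** *For each $\alpha\in(0,1]$ and $\underline\kappa>0$ there are constants $c_0>0$ and $R<\infty$ with the following property. If (A1) holds with $\kappa\ge\underline\kappa$, then whp, simultaneously for all $2^n$ response vectors, every MDPDE $\widehat\beta_\alpha$ satisfies*
$$L_\alpha(\widehat\beta_\alpha)\ge c_0\qquad\text{and}\qquad\|\widehat\beta_\alpha\|_\Sigma\le R .$$
*In particular, no MDPDE exists when $e_n<\alpha c_0$.*

The reason is that, in high dimensions, one margin can be changed with little effect on the others. A minimizer with small loss must therefore either fit each observation well or abandon it. The abandoned observations then have too little influence to keep the norm finite.

**Remark 2.** The bound $R$ does not deteriorate as $\kappa$ increases. Thus the MDPDE passes from bounded norm directly to non-existence. In contrast, the norm of the MLE tends to infinity as $\kappa\uparrow\kappa_*$, since its loss tends to zero (Lemma 12).

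## 4 The existence boundary

We now add the model assumption of Candès and Sur (2020).

**(A2)** The responses follow (1). The true linear predictor has mean $\gamma_0$ and variance $\gamma^2$, neither depending on $n$.

Let $X\sim N(0,1)$, let $S=\pm1$ with $\Pr(S=1\mid X)=\pi(\gamma_0+\gamma X)$, and put $V=(S,SX)^T$. Let $Z\sim N(0,1)$ be independent of $V$, and write $u_\pm=\max(\pm u,0)$. For $\vartheta=(\vartheta_0,\vartheta_1)^T$ define
$$W_\vartheta=\vartheta^TV+Z,\qquad U_\vartheta=(W_\vartheta)_-,\qquad F(\vartheta)=EU_\vartheta^2 .$$
Let $\theta_*$ be the unique minimizer of $F$, and set
$$\kappa_*=F(\theta_*)\in(0,\tfrac12],\qquad U=U_{\theta_*},\qquad \bar u=EU,\qquad \tau=\sqrt{1+\theta_{*1}^2}.$$
The Candès–Sur theorem states that, under (A1)–(A2), whp $e_n>0$ if $\kappa<\kappa_*$, and whp $e_n=0$ if $\kappa>\kappa_*$.

Existence of the MDPDE has no evident monotonicity in $k$, so we define two boundaries:

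- $\kappa_\alpha^-$ is the largest number such that an MDPDE exists whp for every $\kappa\in(0,\kappa_\alpha^-)$;
- $\kappa_\alpha^+$ is the smallest number such that whp none exists for every $\kappa\in(\kappa_\alpha^+,1)$.

**Theorem 3.** *Under (A1)–(A2), for every $\alpha\in(0,1]$,*
$$0<\kappa_\alpha^-\le\kappa_\alpha^+<\kappa_* .$$
*Moreover, there is $\eta>0$ such that, for $\kappa>(1-\eta)\kappa_*$, whp no MDPDE exists even after up to $\eta n$ responses are changed arbitrarily.*

Our main result shows that the two boundaries agree to first order, and gives the size of the gap.

**Theorem 4.** *Under (A1)–(A2), for both choices of sign,*
$$\lim_{\alpha\downarrow0}\ \frac{\kappa_*-\kappa_\alpha^\pm}{\alpha\sqrt{\log(1/\alpha)}\,\log\log(1/\alpha)}=\frac{\tau\bar u}{\sqrt2}.$$

For example, if $\gamma_0=\gamma=0$, then $\kappa_*=1/2$ and the limit is $EZ_-/\sqrt2\approx0.282$. In every case the boundary leaves $\kappa_*$ with infinite slope as $\alpha$ increases from zero.

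To see where the rate comes from, put
$$\delta=\kappa_*-\kappa,\qquad t(\delta)=\tau\sqrt{2\log(1/\delta)} .$$
Escaping to infinity costs about $\delta/(\alpha\,t(\delta)^2)$, by (2) and Lemma 11. The MLE has loss at most about $\bar u\log t(\delta)/t(\delta)$, by Lemma 12. These are equal at the value of $\delta$ given by Theorem 4, which yields the existence half. The harder half is to show that, for smaller $\delta$, the non-convex loss has no global minimizer at any intermediate norm.

**Corollary 5.** *Assume (A1)–(A2) with $\kappa_\alpha^+<\kappa<\kappa_*$. Whp, for all weights that remain bounded as $\lambda\downarrow0$, any AW-DPD-LASSO estimators satisfy $\|\widehat\beta_{\lambda,\alpha}\|\to\infty$ as $\lambda\downarrow0$, whereas $\widehat\beta_{\lambda,0}$ converges to the MLE.*

**Remark 6.** These results concern global minimizers. In the range of Corollary 5 the estimating equations may still have roots, and an iterative algorithm may converge to one. Whp, no such root is an MDPDE.

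## 5 Concluding remarks

In high-dimensional logistic regression, overlap of the classes does not guarantee existence of the MDPDE. Every $\alpha\in(0,1]$ removes an interval of ratios $k/n$ from the range where the MLE exists, and we have found the asymptotic length of this interval.

We have not proved that $\kappa_\alpha^-=\kappa_\alpha^+$ for fixed $\alpha$. Also, Theorem 4 involves an iterated logarithm and should not be used as a numerical approximation at values such as $\alpha=0.5$. The boundary at those values, and its extension to non-Gaussian designs, remain open.

---

# Supplementary material

## A Calculations for the loss function

The function $\ell$ decreases from $1/\alpha$ to $0$. Since $0<\psi\le1-p$, we have $\ell\le\ell_0$. Each summand of $\psi$ has logarithmic derivative in $[-2,1]$. This gives the first of the following bounds, and integration gives the second:
$$|\psi'|\le2\psi,\qquad\psi\le2\ell.\tag{3}$$
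From $p=e^m(1-p)$ we obtain
$$\psi(m)\le2e^{-\alpha|m|},\qquad \psi(m)\ge\tfrac18e^{\alpha m}\ \ (m\le0),\qquad\psi(m)\ge\tfrac18e^{-(1+\alpha)m}\ \ (m\ge0).\tag{4}$$
For $p\le1/2$ we have $1-p^{1+\alpha}-(1-p)^{1+\alpha}\le1-p^\alpha$. Therefore, for all $m$,
$$1-e^{-\alpha m_-}\le\alpha(1+\alpha)\ell(m).\tag{5}$$

To prove (2), let $\|\beta_j\|\to\infty$ with $\beta_j/\|\beta_j\|\to u$. Each observation with $z_i^Tu<0$ has loss tending to $1/\alpha$, which gives the lower bound. Conversely, take $\beta\ne0$ attaining $e_n$. In general position, which holds almost surely under (A1), the $z_i$ with zero margin are linearly independent. A small perturbation makes these margins positive and preserves the other signs. Multiplying the perturbed vector by a scalar tending to infinity gives the upper bound.

## B Auxiliary lemmas

A linear change of covariates affects neither existence nor the margins. We may therefore take $\Sigma=I$ and, under (A2), place the signal on the first covariate. Then $z_i=(V_i,G_i)$, where the $V_i$ are copies of $V$ and the $G_i\sim N(0,I_{k-1})$ are independent of them. We partition $\beta=(\theta,b)$ accordingly. The matrices with rows $x_i^T$ and $G_i^T$ are denoted by $\mathbb X$ and $\mathbb G$. Both have operator norm at most $4\sqrt n$ whp.

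**Lemma 7.** *Assume (A1) with $\kappa\ge\underline\kappa$, and let $0<\eta<\underline\kappa/2$. There are $C=C(\underline\kappa)$ and $\sigma=\sigma(\eta,\underline\kappa)>0$ such that whp:*

*(a) the numbers $a_{ij}=x_i^Tx_j/\|x_i\|^2$ satisfy $\max_{j\ne i}|a_{ij}|\le n^{-1/3}$ and $\sum_{j\ne i}a_{ij}^4\le C/n$ for all $i$;*

*(b) $\#\{i:|x_i^T\beta|\le\sigma\}\le k+\eta n$ for every unit vector $\beta$;*

*(c) $\|\mathbb X^Tu\|\ge\sigma\sqrt n$ for every unit vector $u$ with at most $k-\eta n$ non-zero entries.*

*Proof.* (a) Whp $\|x_i\|^2\ge k/2$ for all $i$. Given such an $x_i$, the $a_{ij}$ are independent normal variables with mean and variance in $[0,2/k]$. The first bound follows from Gaussian tails. By the fourth moment inequality for centred sums, the second fails with probability $O(n^{-2})$ for each $i$.

(b) Suppose $\beta$ violates (b), and let $\beta'$ be its nearest point in a $\sigma$-net of the sphere. With $K=\sqrt{32/\eta}$, at most $\eta n/2$ indices have $|x_i^T(\beta-\beta')|>K\sigma$. So at least $k+\eta n/2$ indices have $|x_i^T\beta'|\le(K+1)\sigma$. For a fixed unit vector, $\Pr(|x_i^T\beta'|\le v)\le Cv$. The union bound is
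$$(3/\sigma)^{k+1}\,2^n\,\{C(K+1)\sigma\}^{k+\eta n/2},$$
which tends to zero for small $\sigma$.

(c) A violation gives $\|\mathbb X^Tu'\|\le5\sigma\sqrt n$ at a point $u'$ of a $\sigma$-net of the unit vectors with the same support. The last $k$ entries of $\mathbb X^Tu'$ are independent standard normal. The union bound is $2^n(3/\sigma)^{k-\eta n}(C\sigma)^k$, which tends to zero for small $\sigma$. ∎

In the rest of this section (A1)–(A2) hold. The letter $C$ denotes constants depending only on $(\gamma_0,\gamma)$.

**Lemma 8.**

*(a) $F(\vartheta)-\kappa_*\ge\|\vartheta-\theta_*\|^2/C$ for all $\vartheta$.*

*(b) $\log\Pr(U>u)=-u^2/(2\tau^2)+O(u)$ as $u\to\infty$.*

*(c) There is a constant $C_0$ with the following property. If $t$ is large enough, $t\le2t(\delta)$ and $\|\vartheta-\theta_*\|\le1/t$, then*
$$E[U_\vartheta^2;\,U_\vartheta>s]\le\delta/t,\qquad\text{where }s=(1+C_0/t)\,t(\delta).\tag{6}$$

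*Proof.* The function $F$ is smooth with positive definite Hessian. Also, $F(\vartheta)\ge E(\vartheta^TV)_-^2\ge\|\vartheta\|^2/C$. Together these give (a).

We have $U_\vartheta\le|\vartheta_0|+|\vartheta_1X+SZ|$, and $\vartheta_1X+SZ\sim N(0,1+\vartheta_1^2)$. This gives the upper bound in (b). For the lower bound, restrict to $S=1$. The event $U>u$ then contains a unit disc of the $(X,Z)$-plane at distance $u/\tau+O(1)$ from the origin. On this disc, $\pi(\gamma_0+\gamma X)\ge e^{-Cu}$.

For (c), choose $C_0$ so that $(s-|\vartheta_0|)/\sqrt{1+\vartheta_1^2}\ge(t(\delta)+\frac12)/\tau$. The Gaussian tail bounds the expectation by $Cs^2\delta e^{-t(\delta)/(2\tau^2)}\le\delta/t$. ∎

**The Gaussian min-max theorem.** We use the following form of it (Gordon, 1988; Thrampoulidis et al., 2015; Miolane and Montanari, 2021). Let $\mathbb G,g,h$ have independent standard normal entries, let $\mathcal A,\mathcal B$ be compact, and let $\chi$ be continuous. Put
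$$\Phi=\min_{(b,v)\in\mathcal A}\max_{u\in\mathcal B}\{u^T\mathbb Gb+\chi(b,v,u)\},$$
$$\phi=\min_{(b,v)\in\mathcal A}\max_{u\in\mathcal B}\{\|b\|h^Tu+\|u\|g^Tb+\chi(b,v,u)\}.$$
Then $\Pr(\Phi<c)\le2\Pr(\phi\le c)$ for all $c$. If both sets are convex and $\chi$ is convex in $(b,v)$ and concave in $u$, then also $\Pr(\Phi>c)\le2\Pr(\phi\ge c)$.

**Typical sequences.** We use countably many statements that hold whp. Call a deterministic sequence of data sets, indexed by a subsequence of $n$, *typical* if each of these statements holds eventually along it. By diagonalization, any event whose probability does not tend to zero contains a typical sequence. So a claim holds whp if it cannot fail along a typical sequence.

Along a typical sequence, any bounded $\beta_n=(\theta_n,b_n)$ has a subsequence on which $\theta_n\to\theta$ and $\|b_n\|\to r$, and the empirical law of the margins converges, with its first moment, to the law of a variable $M$. We call $(M,\theta,r)$ a *limit*.

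Part (a) of the next lemma is a version of the Wasserstein bound of Montanari and Zhou (2022).

**Lemma 9.**

*(a) For every limit, $M$ can be coupled with $(V,Z)$ so that*
$$E(M-\theta^TV-rZ)^2\le\kappa r^2.$$

*(b) Along a typical sequence, let $f\in[0,1]^n$ satisfy $\sum_if_iz_i=0$. Suppose its empirical law converges to that of $\Psi\not\equiv0$. Then there are $\mu>0$ and a coupling of $\Psi$ with a copy $U'$ of $U$ such that*
$$E(\Psi/\mu-U')^2\le\kappa_*-\kappa.$$

*Proof.* We apply the min-max theorem conditionally on the $V_i$, with $h\in\mathbb R^n$ and $g\in\mathbb R^{k-1}$. Fix a rational $\zeta>0$.

(a) For a positive integer $K$, let $\mathcal W_K(v)$ be the 2-Wasserstein distance between the empirical law of $(KV_i,v_i)$ and the law of $(KV,Z)$. This function is $n^{-1/2}$-Lipschitz, and $\mathcal W_K(h)=o_P(1)$. Let
$$\mathcal V=\{v:\|v\|\le4\sqrt n,\ \mathcal W_K(v)\ge\sqrt\kappa+2\zeta\}.$$
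For $\Phi=\min_{\|b\|=1,\,v\in\mathcal V}\max_{\|u\|=1}u^T(\mathbb Gb-v)$, we have
$$\phi=\operatorname{dist}(h,\mathcal V)-\|g\|>\zeta\sqrt n\quad\text{whp}.$$
Hence whp $\mathcal W_K(\mathbb Gb)<\sqrt\kappa+2\zeta$ for all unit $b$.

Let $(V',Z')$ have a limiting empirical law of $(V_i,G_i^Tb_n/\|b_n\|)$, using any unit direction when $b_n=0$. By lower semicontinuity, for every $K$ there is a coupling with
$$K^2E\|V'-V\|^2+E(Z'-Z)^2\le\kappa.$$
A weak limit as $K\to\infty$ has $V'=V$. Since $M=\theta^TV'+rZ'$, this proves (a).

(b) Let $\mathcal C(f)$ be the largest expected product among couplings of the empirical law of $f$ with the law of $U$. Let
$$\mathcal F=\Big\{f\ge0:\|f\|^2=n,\ \sum_i f_iV_i=0,\ \mathcal C(f)\le\sqrt\kappa-2\zeta\Big\}.$$
For $\Phi=\min_{\mathcal F}\|\mathbb G^Tf\|$, we have $\phi=\sqrt n\|g\|+\min_{\mathcal F}h^Tf$. Uniformly on $\mathcal F$,
$$h^Tf=\sum_if_i(\theta_*^TV_i+h_i)\ge-\sum_if_i(\theta_*^TV_i+h_i)_-\ge-n\{\mathcal C(f)+o_P(1)\}.$$
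So whp $\phi>\zeta n$, and hence whp $\Phi>0$.

By homogeneity and passage to the limit, some coupling has $E[\Psi U']\ge(\kappa E\Psi^2)^{1/2}$. With $\mu=E\Psi^2/E[\Psi U']$,
$$E(\Psi/\mu-U')^2=\kappa_*-\frac{(E[\Psi U'])^2}{E\Psi^2}\le\kappa_*-\kappa.\qquad∎$$

**Lemma 10.** *Let $\kappa=\kappa_*-\delta$ with $\delta>0$, and let $t$ and $s$ be as in Lemma 8(c). Suppose a limit has $(\theta,r)\ne0$ and $\Pr(M<0)\le t^{-5}$. For $t$ large enough, $r>0$ and $\vartheta=\theta/r$ satisfies $\|\vartheta-\theta_*\|\le1/t$. Moreover, with $q(v)=1-(1-v)_+^2$,*
$$\Big(1-\frac1t\Big)\delta+\frac2rE[U_\vartheta M_+]\le s^2\,E\,q\Big(\frac{M_-}{rs}\Big).\tag{7}$$

*Proof.* If $r=0$, then $M=\theta^TV$. In that case $\Pr(M<0)$ is at least the Bayes error
$$e_*=E\min\{\pi(\gamma_0+\gamma X),\,1-\pi(\gamma_0+\gamma X)\}>0,$$
which is impossible for large $t$. So $r>0$, and we put $N=M/r$.

Checking the signs of $N$ and $W_\vartheta$ gives
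$$(N-W_\vartheta)^2\ge(U_\vartheta-N_-)_+^2+2U_\vartheta N_+ .$$
By Lemma 9(a),
$$F(\vartheta)-\kappa+2E[U_\vartheta N_+]\le E\big[U_\vartheta^2-(U_\vartheta-N_-)_+^2\big].\tag{8}$$
The right side is at most $E[U_\vartheta^2;M<0]\le C(1+\|\vartheta\|^2)t^{-5/2}$. Lemma 8(a) then gives $\|\vartheta-\theta_*\|\le1/t$.

The integrand on the right of (8) is non-decreasing in $U_\vartheta$, so it is at most $s^2q(N_-/s)$ when $U_\vartheta\le s$. By (6), the event $U_\vartheta>s$ contributes at most $\delta/t$. Finally, $F(\vartheta)-\kappa\ge\delta$. ∎

We next estimate the overlap. For purely random labels, the leading term is the one predicted by Gardner and Derrida (1988), and the lower bound follows from Stojnic (2013). We need both bounds with a signal and an intercept, so we include a proof.

**Lemma 11.** *Let $\kappa=\kappa_*-\delta$ with $\delta>0$ small enough, and let $t=t(\delta)$. Whp,*
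$$(1-C/t)\,\delta/t^2\le e_n\le(1+C/t)\,\delta/t^2 .$$

*Proof.* For the lower bound, take a limit of unit vectors attaining $e_n$, along which $e_n\to e$. Then $\Pr(M<0)\le e$. Either $e>t^{-5}$, or (7) gives $(1-1/t)\delta\le s^2e$. Both cases imply the bound.

For the upper bound, we use most of the sample to decide which of the remaining observations to discard.

*Step 1: the separators of the first block are nearly parallel.* Put $\eta=t^{-4}$ and $n_1=\lfloor(1-\eta)n\rfloor$. Then $\lim k/n_1\in(\kappa_*,\kappa_*+\eta]$. By the Candès–Sur theorem, the cone
$$\mathcal K=\{\beta:z_i^T\beta\ge0\text{ for all }i\le n_1\}$$
is whp non-trivial.

Take a limit, for this block, of unit vectors in $\mathcal K$. It has $M\ge0$, and hence $r>0$. With $N=M/r$ and $\vartheta=\theta/r$, Lemma 9(a) gives
$$F(\vartheta)+E\{N-(W_\vartheta)_+\}^2\le E(N-W_\vartheta)^2\le\kappa_*+\eta .$$
Let $\bar z$ be the mean of the first $n_1$ vectors $z_i$, and let $c_+=E(W_{\theta_*})_+>0$. By Lemma 8(a), whp every $(\theta,b)\in\mathcal K$ satisfies
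$$\big\|\theta-\|b\|\theta_*\big\|+\big|\bar z^T\beta-c_+\|b\|\big|\le C\|b\|/t^2 .$$
Apply this to two elements with $\|b\|=\|b'\|=1$ and to their sum. Linearity of $\bar z^T\beta$ gives $\|b+b'\|\ge2-C/t^2$, so $\|b-b'\|\le C/t$.

Fix one such unit vector $b^\circ$, chosen measurably from the first block, and put
$$\mathcal T=\{(\theta,v):v\perp b^\circ,\ (\theta,b^\circ+v)\in\mathcal K\}.$$
This set is compact and convex, and it represents every ray of $\mathcal K$. On it, $\|\theta-\theta_*\|+\|v\|\le C/t$.

*Step 2: two subsets of the second block.* Condition on the first block. For $i>n_1$, write $G_i=\xi_ib^\circ+G_i^\perp$. For a set $J$ of such indices determined by the $(V_i,\xi_i)$, let
$$\Phi(J)=\min_{\mathcal T}\big\|\big((\theta^TV_i+\xi_i+v^TG_i^\perp)_-\big)_{i\in J}\big\|.$$
It vanishes exactly when the first block together with $J$ is separable.

Write the norm as a maximum over $u\ge0$, $\|u\|\le1$. Both min-max inequalities then apply to the $G_i^\perp$, with
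$$\phi(J)=\min_{\mathcal T}\Big(\big\|\big((\theta^TV_i+\xi_i+\|v\|h_i)_-\big)_{i\in J}\big\|-g^Tv\Big)_+ .\tag{9}$$
This formula holds when the norm in (9) is positive throughout $\mathcal T$, which is whp the case for the two sets below.

Put $\eta'=(1+1/t)\delta/\kappa_*$ and $\epsilon=(1+C_1/t)\delta/t^2$, where $C_1$ will be chosen later. Define $u_0$ by $\eta\Pr(U>u_0)=\epsilon$, and set
$$J_0=\{i:n_1<i\le(1-\eta')n\},\qquad J_1=\{i>n_1:\theta_*^TV_i+\xi_i\ge-u_0\}.$$
With $Z'$ another independent standard normal variable, let
$$F_0=E(W_\theta+\|v\|Z')_-^2,\qquad F_1=E[(W_\theta+\|v\|Z')_-^2;\,U>u_0].$$
By the law of large numbers, uniformly in the bounded three-dimensional parameter $(\theta,\|v\|)$, the squared norm in (9) divided by $n$ converges to $(\eta-\eta')F_0$ for $J_0$. For $J_1$ it converges to $\eta(F_0-F_1)$.

On $\mathcal T$ we have $F_0\le\kappa_*+C/t$. Lemma 8(b) gives $u_0\ge t-C$. Jensen's inequality applied to $e^{\|V\|^2/4}$ gives $E[\|V\|^2\mid U>u_0]\le Ct^2$. The triangle inequality in conditional $L^2$ now yields $\eta F_1\ge\epsilon(t-C)^2$.

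These constants do not depend on $C_1$ once $t\ge C_1$. For large $C_1$, therefore, $\eta F_1-\eta'F_0\ge\delta/t$. So there is $\zeta=\zeta(\delta)>0$ such that, on $\mathcal T$,
$$\sqrt{\eta(F_0-F_1)}\le\sqrt{(\eta-\eta')F_0}-\zeta.\tag{10}$$

*Step 3: comparison.* Let
$$\Gamma=\min_{\mathcal T}\big\{\sqrt{(\eta-\eta')F_0}-g^Tv/\sqrt n\big\}.$$
This is $n^{-1/2}$-Lipschitz in $g$. It is therefore within $o_P(1)$ of its conditional mean $\bar\Gamma$ given the first block.

On the event $\bar\Gamma>\zeta/2$, the first min-max inequality gives $\Phi(J_0)>0$ with conditional probability tending to one. But $\kappa/(1-\eta')>\kappa_*$, so whp $\Phi(J_0)=0$ by the Candès–Sur theorem. Hence whp $\bar\Gamma\le\zeta/2$.

By (10), whp $\phi(J_1)=0$. The second min-max inequality, with $c\downarrow0$, gives $\Phi(J_1)=0$ whp. Only $(\epsilon+o_P(1))n$ observations were discarded, which proves the upper bound. ∎

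**Lemma 12.** *Fix $a>1$. If $\kappa=\kappa_*-\delta$ with $\delta>0$ small enough, then whp*
$$\min L_0\le a\bar u\,\frac{\log t(\delta)}{t(\delta)} .$$

*Proof.* Whp the MLE exists. At the MLE, the numbers $f_i=1-\pi(m_i)$ satisfy $\sum f_iz_i=0$, and hence $\sum f_im_i=0$. If $H$ is the binary entropy, then $\ell_0(m_i)+f_im_i=H(f_i)$. By concavity, $\min L_0\le H(n^{-1}\sum f_i)$.

Take a limiting law $\Psi$ of the $f_i$. The case $\Psi\equiv0$ is immediate. Otherwise, Lemma 9(b) and $\Psi\le1$ give $\Pr(U>1+1/\mu)\le\delta$. Lemma 8(b) then gives $1/\mu\ge t(\delta)-C$, so
$$E\Psi\le\frac{\bar u+\sqrt\delta}{t(\delta)-C}.$$
The result follows because $H(v)\sim v\log(1/v)$ as $v\downarrow0$. ∎

## C Proofs of the main theorems

### Proof of Theorem 1

We work on the event of Lemma 7, which does not involve the responses. Let $\beta$ be a global minimizer. Put $\psi_i=\psi(m_i)$ and $\nu=n^{-1}\sum\psi_i>0$. Stationarity gives $\sum\psi_iz_i=0$.

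*Step 1: $\nu$ exceeds a constant $\nu_0=\nu_0(\alpha,\underline\kappa)$.* Suppose that $\nu\le\nu_0\le e^{-1}$, and put
$$\Lambda=\log(1/\nu),\qquad d_0=\ell(1)-\ell(2),\qquad T=2\Lambda/\alpha,\qquad T_1=K\Lambda .$$
Choose $K=K(\alpha)$ so that $(1/\alpha+d_0)(T+2)/T_1\le d_0/2$ whenever $\Lambda\ge1$. In particular, $T+2\le T_1$.

For $|u|\le T_1$, move $\beta$ by $uz_i/\|z_i\|^2$. The $i$-th margin changes by $u$, and the $j$-th by $\pm ua_{ij}$. By stationarity, the first-order changes of the losses with $j\ne i$ sum to $\psi_iu$. By (3), Lemma 7(a) and the Cauchy–Schwarz inequality, their remainders sum to at most
$$T_1^2e^{2T_1n^{-1/3}}\sum_{j\ne i}\psi_ja_{ij}^2\le CK^2\Lambda^2\nu^{1/2-2Kn^{-1/3}}.$$
This is at most $d_0/4$ if $n\ge(8K)^3$ and $\nu_0$ is small. Minimality therefore gives
$$0\le\ell(m_i+u)-\ell(m_i)+\psi_iu+d_0/4.\tag{11}$$

Taking $u=-T_1$ gives $\psi_i\le(1/\alpha+d_0)/T_1$. If $m_i\in[-T,1]$, the choice $u=T+2$ then makes the right side of (11) at most $-d_0+d_0/2+d_0/4<0$. So no margin lies in $[-T,1]$.

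Since $\sum m_i\psi_i=0$, the bound (4) now yields
$$\nu\le\frac1n\sum_i|m_i|\psi_i=\frac2n\sum_{m_i<-T}|m_i|\psi_i\le4Te^{-\alpha T}=\frac8\alpha\,\nu^2\log\frac1\nu .$$
This is false for small $\nu_0$. Hence $\nu>\nu_0$, and (3) gives $L_\alpha(\beta)\ge c_0:=\nu_0/2$.

*Step 2: the norm is bounded.* Take $\eta$ and $\sigma$ from Lemma 7, and suppose $\|\beta\|\ge A/\sigma$ for a constant $A$. By Lemma 7(b), the set $I=\{i:|m_i|\le A\}$ has at most $k+\eta n$ elements. Remove at most $3\eta n$ of them to obtain a set $I'$ of size at most $k-\eta n$. By Lemma 7(c), there is $\Delta$ with $\|\Delta\|\le1/\sigma$ and $z_i^T\Delta=1$ for all $i\in I'$.

Now compare $\beta$ with $\beta+\Delta$.

- On $I'$, each loss decreases by at least $\psi_i/3$, by (3).
- The indices in $I\setminus I'$ and those with $|z_i^T\Delta|>A/2$ number at most $3\eta n+64n/(\sigma A)^2$. Each of their losses increases by at most $1/\alpha$.
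- Every other loss increases by at most $2e^{-\alpha A/2}/\alpha$, by (4).

Minimality thus bounds $\sum_{I'}\psi_i$. Adding the scores outside $I'$, we get
$$\nu\le\frac3\alpha\Big(3\eta+\frac{64}{\sigma^2A^2}+2e^{-\alpha A/2}\Big)+3\eta+2e^{-\alpha A}.$$
Choosing first $\eta$ small and then $A$ large contradicts Step 1. So we may take $R=A/\sigma$. The last assertion of the theorem follows from (2). ∎

### Proof of Theorem 3

Take $c_0$ from Theorem 1 with $\underline\kappa=\kappa_*/2$, and let $\eta=\alpha c_0/3<1/2$. If $\kappa>(1-\eta)\kappa_*$, the first $\lfloor(1-\eta)n\rfloor$ observations are whp separable. Even after $\eta n$ responses are changed, $e_n\le2\eta+1/n<\alpha c_0$ for large $n$. By Theorem 1, no MDPDE exists.

For existence, fix $p\in(0,1)$. The derivative of $p\ell(u)+(1-p)\ell(-u)$ has the sign of $\pi(u)-p$. Its value where $\pi(u)=p$ is therefore strictly below $\min(p,1-p)/\alpha$. Consequently, $L_\alpha$ at the true parameter converges to a constant smaller than $e_*/\alpha$, and this constant does not depend on $\kappa$.

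The Vapnik–Chervonenkis bound for half-spaces gives $e_n\ge e_*-C\sqrt\kappa$ whp. For small $\kappa$, existence follows from (2). ∎

### Proof of Theorem 4

Put $t=t(\alpha)$ and $\delta_\alpha=\bar u\,\alpha\,t\log t$. As $\alpha\downarrow0$,
$$\delta_\alpha\sim\frac{\tau\bar u}{\sqrt2}\,\alpha\sqrt{\log(1/\alpha)}\,\log\log(1/\alpha),$$
and $t(a\delta_\alpha)\sim t$ for each fixed $a>0$.

**Existence for $\delta\ge a\delta_\alpha$, where $a>1$.** Fix $a'\in(1,a)$. Combine Lemmas 11 and 12 with $L_\alpha\le L_0$ and (2). They give $\delta_0>0$ such that, for $\delta\le\delta_0$, an MDPDE exists whp provided that
$$\frac{\delta}{t(\delta)\log t(\delta)}>a'\bar u\,\alpha .$$
The left side increases with $\delta$, and the inequality holds at $\delta=a\delta_\alpha$ for small $\alpha$.

If $\delta>\delta_0$, append independent Gaussian covariates until the ratio is $\kappa_*-\delta_0$. This can only decrease $e_n$. By Lemma 11, the original $e_n$ whp exceeds a positive constant depending only on $\delta_0$ and the model. For small $\alpha$, we then have $e_n/\alpha>\log2\ge L_\alpha(0)$, and an MDPDE again exists.

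**Non-existence for $\delta\le a\delta_\alpha$, where $0<a<1$.** Theorem 3 covers $\delta\le0$, so let $\delta>0$. Below, $o(1)$ refers to $\alpha\downarrow0$, uniformly in $\delta\in(0,a\delta_\alpha]$, and constants may depend on $a$. Since $t(\delta)\ge(1-o(1))t$, we may define $s$ by (6). Then
$$\frac{\delta}{\alpha s}\le(a+o(1))\,\bar u\log t.\tag{12}$$

Suppose that an MDPDE exists along a typical sequence. By Theorem 1 these estimators are bounded, so they have a limit $(M,\theta,r)$. Put
$$\Psi=\psi(M),\qquad\omega_0=1-e^{-\alpha M_-}.$$
The functions $\ell(m)$ and $m\psi(m)$ are bounded and continuous. Stationarity therefore gives
$$E[\Psi M_+]=E[\Psi M_-].\tag{13}$$
Similarly, (2), Lemma 11 and (5) give
$$\alpha E\ell(M)\le(1+C/t)\,\delta/s^2,\qquad E\omega_0\le(1+C/t)\,\delta/s^2.\tag{14}$$
Take $\mu$ and $U'$ from Lemma 9(b), extending the coupling to include $M$, and put $\Lambda=\log(1/\mu)$. We will contradict (13).

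*Step 1: most margins are at least about $\Lambda$.* Lemma 9(b) gives $E\Psi=(\bar u+o(1))\mu$ and $E\Psi^2\le C\mu^2$. By (3), (12) and (14),
$$\mu\le C(\log t)/t,\qquad\text{so}\qquad\Lambda\ge(1-o(1))\log t.\tag{15}$$
If $M<0$ and $\omega_0\le1/2$, then $\Psi\ge1/16$ by (4). Hence, for small $\alpha$,
$$\Pr(M<0)\le2E\omega_0+\Pr\Big(U\ge\frac1{32\mu}\Big)+(32\mu)^2\delta\le t^{-5}.$$

By Markov's inequality, the event $\{M\ge0,\ \Psi\le\mu\Lambda\}$ has probability $1-o(1)$. On this event, (4) gives
$$M\ge\frac{\Lambda-\log(8\Lambda)}{1+\alpha}=(1-o(1))\Lambda.$$
In particular $(\theta,r)\ne0$, and Lemma 10 applies. Using the Cauchy–Schwarz inequality on the complementary event, we obtain
$$E[U_\vartheta M_+]\ge(\bar u-o(1))\Lambda,\qquad E[\Psi M_+]\ge(\bar u-o(1))\mu\Lambda.\tag{16}$$

*Step 2: the misclassified observations lie far from the hyperplane.* Put
$$D=\frac{M_-}{rs},\qquad\rho=\alpha rs,\qquad\omega=\omega_0\,\mathbf 1\{D\le1/2\},$$
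so that $\omega_0=1-e^{-\rho D}$. For $v\ge0$ we have $1-e^{-v}\ge v/(1+v)$ and $q(v)\le\min(1,2v)$. Also, $q(v)\le3/4$ for $v\le1/2$. Therefore
$$q(D)\le\omega_0\Big(q(D)+\frac2\rho\Big)\le\Big(1+\frac2\rho\Big)\omega_0-\frac\omega4 .$$
Substituting this in (7) and using (14), we get
$$\frac2r\Big\{E[U_\vartheta M_+]-\Big(1+\frac Ct\Big)\frac\delta{\alpha s}\Big\}+\frac{s^2}4E\omega\le\frac{C\delta}t .$$
By (12), (15) and (16), the term in braces is at least $(1-a-o(1))\bar u\Lambda$. This is where we use $a<1$. Both terms on the left are thus non-negative, and for small $\alpha$,
$$E\omega\le\frac{C\delta}{ts^2},\qquad\rho\ge\frac{\Lambda t}{C}\cdot\frac{\alpha s}{\delta}\ge\frac{\Lambda t}{C\log t}\ge4\Lambda.\tag{17}$$

*Step 3: they cannot balance the estimating equation.* We split $E[\Psi M_-]$ into two parts.

By (14), the event $\alpha M_->2\Lambda$ has probability at most $C\delta/s^2$. On it, (4) gives $\Psi M_-\le4\Lambda\mu^2/\alpha$. By (12), its contribution is $o(\mu\Lambda)$.

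On the event $\alpha M_-\le2\Lambda$, (17) gives $D\le1/2$. Hence
$$\alpha M_-\le(1+\alpha M_-)\,\omega_0\le3\Lambda\omega.$$
Since $0\le\omega\le1$, Lemma 9(b), (6) and (17) give
$$E[\omega\Psi]\le\mu\Big\{sE\omega+E[U;U>s]+\sqrt{\delta E\omega}\Big\}\le\frac{C\mu\delta}{s\sqrt t}.$$
By (12), this event contributes at most $C\mu\Lambda(\log t)/\sqrt t=o(\mu\Lambda)$.

Thus $E[\Psi M_-]=o(\mu\Lambda)$, which contradicts (13) and (16) for small $\alpha$.

The two halves show that, for any $0<a_1<1<a_2$ and all small $\alpha$,
$$\kappa_*-a_2\delta_\alpha\le\kappa_\alpha^-\le\kappa_\alpha^+\le\kappa_*-a_1\delta_\alpha .$$
This proves the theorem. ∎

### Proof of Corollary 5

Whp the MLE exists and no MDPDE does. For either loss $L$, comparison with any fixed $\beta$ shows that the penalized minimizers satisfy $\limsup_{\lambda\downarrow0}L(\widehat\beta_\lambda)\le L(\beta)$. Hence their losses tend to $\inf L$.

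A finite limit point of $\widehat\beta_{\lambda,\alpha}$ would therefore be an MDPDE, so the norm diverges. Under overlap, $L_0$ is coercive and strictly convex, so $\widehat\beta_{\lambda,0}$ converges to the MLE. ∎
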